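# The Cost of Depot Fixing in Random Asymmetric Multi-Depot Routing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what it costs to make every vehicle return to the depot it left, for $n$ customers, at most $n$ depots, and independent arc costs uniform on $[0,1]$. Suppose that at least $t_0$ tours are needed, either because all vehicles must be used, or because tour sizes are bounded and the fleet has spare capacity. If $t_0\log n/n\to a<\infty$, we prove that the optimal cost converges in probability to a constant $f(a)$, the limiting cost of the $t_0!$-th cheapest solution of the random assignment problem. This constant equals $\pi^2/6$ for $a=0$, is larger for every $a>0$, and grows like $e^a$. For $a>0$ and one vehicle per depot, we also show that the path elimination and $D_k$ depot constraints, added to the convex hull of the solutions without depot fixing, leave the linear programming bound at most $\pi^2/6+o(1)$. With this relaxation, branching on arc variables needs at least $2^{\lfloor n^{1/7}\rfloor}$ leaves with high probability.

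**Keywords.** Multi-depot routing, depot fixing, random assignment, entropy, branch-and-cut.

## 1 Introduction

We study multi-depot routing with *random asymmetric costs*. There is a set $V$ of $n$ customers and a set $D$ of $r\le n$ depots. Every ordered pair of distinct nodes, other than two depots, is an arc, and the costs $c_{ij}$ are independent and uniform on $[0,1]$. A solution is a set of tours that together visit each customer once. Each tour contains exactly one depot, where it starts and ends. This last requirement is called *depot fixing*.

We treat two variants, named as in Uit het Broek et al. [12].

(i) The A-MDTSP with all vehicles used. Every depot has exactly one tour. We put $m=\ell^{\min}=1$ and $t_0=r$.

(ii) The A-MDmTSP. Every depot has at most $m$ tours, each with between $\ell^{\min}$ and $\ell^{\max}$ customers. Here $m$ and $\ell^{\min}$ are fixed, $rm\ell^{\max}\ge n$, and $t_0=\lceil n/\ell^{\max}\rceil$.

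Throughout, we assume that

$$t_0\log n/n\to a\in[0,\infty).$$

In variant (ii) with $a>0$, we also assume spare capacity: $\liminf rm\ell^{\max}/n>1$.

The question comes from [12], which introduces $D_k$ inequalities for depot fixing and tests them on, among others, instances with independent uniform costs. With one depot and one tour, such instances are well understood. Karp [5] showed that the optimal tour asymptotically costs the same as the optimal assignment, and that cost tends to $\zeta:=\pi^2/6$ [1, 11]. For many depots, the general theorem of Frankston et al. [3] yields an upper bound with an unspecified constant factor. We know of no earlier determination of the limit when $a>0$.

The first contribution is this limit (Theorem 1). The optimal cost converges in probability to a constant $f(a)$, which is also the limiting cost of the $t_0!$-th cheapest assignment. It satisfies $f(0)=\zeta$ and

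$$\max\Big\{e^a,\ \frac{\pi^2}{6}+\frac{3a^2}{\pi^2}\Big\}\le f(a)\le e^a+a+2. \tag{1}$$

Thus the assignment value remains the answer exactly when $t_0=o(n/\log n)$. The reason for the rank $t_0!$ is that routes through $t_0$ depots can pair departures with arrivals in $t_0!$ ways, and only one of these respects depot fixing. The main work is to show that about $t_0!$ cheap candidates are also enough.

The second contribution concerns branch-and-cut (Theorem 2). Let $a>0$ and $m=1$. Then the depot fixing constraints of [12] leave the root bound at most $\zeta+o(1)$, even when combined with every inequality that is valid without depot fixing. Closing the gap by branching on arcs takes at least $2^{\lfloor n^{1/7}\rfloor}$ leaves.

The closest earlier result that we know is due to Kahn et al. [4], who found the sharp threshold for factors of cycles of logarithmic length in unweighted random cubic graphs. On the assignment side, the positive-temperature theory goes back to Mézard and Parisi [6]. Shkrob [9] recently computed the free energy at all temperatures and the growth rate of the number of near-optimal assignments. We claim no novelty for the existence of that growth rate. We derive the version we need, which allows unmatched rows, by the method of Salez [8].

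Section 2 gives the relaxation, the function $f$, and the tools. Section 3 treats ranked assignments. Sections 4 and 5 prove the two theorems, and Section 6 concludes.

## 2 Problem formulation

We write $L=\log n$ (natural logarithm) and $(n)_v=n(n-1)\cdots(n-v+1)$, and often use $(n)_v\ge(n/e)^v$. "Whp" means with probability tending to one.

### 2.1 Depot fixing constraints

An *unfixed solution* meets all requirements except that a route may end at a different depot. Each depot must still receive as many routes as it sends out.

Write $x(S_1,S_2)$ for the sum of the arc variables from $S_1$ to $S_2$. For $I\subseteq D$ and distinct $i,j\in S\subseteq V$, the strengthened path elimination constraint of [12] is

$$x(I,i)+x(i,I)+x(D\setminus I,j)+x(j,D\setminus I)+x(S,S)\le|S|. \tag{2}$$

It is valid when there are no single-customer tours, and it implies the classical path elimination constraint. For distinct customers $i_1,\dots,i_k$, forming a set $S$, the $D_k^+$ depot constraint is

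$$x(i_1,I)+x(D\setminus I,i_k)+\sum_{h=2}^k x_{i_hi_{h-1}}+2\sum_{h=2}^k x_{i_1i_h}+\sum_{2\le g<h\le k}x_{i_gi_h}\le k. \tag{3}$$

Reversing all arcs gives the $D_k^-$ depot constraint.

Let $R$ be the set of points in the convex hull of the unfixed solutions that satisfy these three families. In particular, $R$ satisfies all subtour elimination, capacity and tour size constraints.

### 2.2 The limit function

Fix $\beta,\theta,z>0$ and put $w(\xi)=e^{\beta(\theta-\xi)}$. Let $(\xi_i)$ be a unit-rate Poisson process on $[0,2\theta]$. Consider the distributional equation

$$X\overset{d}{=}\Big(1+z\sum_i w(\xi_i)X_i\Big)^{-1}, \tag{4}$$

where the $X_i$ are independent copies of $X\in[0,1]$. Section 3 shows that it has a unique solution $X_z$, and that the following quantities are well defined:

$$\varphi_\theta(\beta)=-\beta\theta+\int_0^1\frac{1-\mathbb EX_z}{z}\,dz,\qquad \varphi=\lim_{\theta\to\infty}\varphi_\theta,\qquad f(a)=\sup_{\beta>0}\frac{a-\varphi(\beta)}{\beta}.$$

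### 2.3 Probabilistic tools

*Copies of the costs.* For independent uniform $c',c''$ and $0<\eta<1$, the variable $\min\{c'/(1-\eta),c''/\eta\}$ stochastically dominates a uniform variable. As in Walkup [13], we may therefore bound $c$ by such a minimum, arc by arc, and likewise with more copies. We call $c'$ the *main copy* and the others *fresh copies*. The constant $\eta$ can be arbitrarily small.

*Counting.* A *matching* in an $n\times n$ cost matrix is a set $M$ of entries in distinct rows and columns. Its *defect* is $n-|M|$. We regard the customer costs as such a matrix, with independent dummy entries on the diagonal. A sum of $j$ uniform variables is at most $B$ with probability at most $B^j/j!$. Hence

$$\mathbb E\,\#\{M:|M|=j,\ c(M)\le B\}\le\binom nj^2B^j. \tag{5}$$

*Spread.* A random set $\Gamma$ is *$p$-spread* if $\Pr(A\subseteq\Gamma)\le p^{|A|}$ for all $A$. We use Theorem 1.7 of [3]: if $\Gamma$ is $p$-spread and always has at most $j$ elements, then under independent uniform costs some outcome of $\Gamma$ costs at most $C_0jp$, whp as $j\to\infty$. Here $C_0$ is an absolute constant.

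A *link* $(v,w,d)$ asks for a path from its tail $v$ to its head $w$ with $d\ge1$ interior nodes. We call $d$ its *depth*. The next lemma says that such detours are cheap when each link is sufficiently random for its depth.

**Lemma 1.** *Let $U$ be a random $u$-subset of a pool of $n$ nodes, taking each value with probability at most $2/\binom nu$. Let $\Lambda$ be a random set of links with endpoints outside $U$, distinct tails, distinct heads, and depths summing to $u$. Suppose that, for some $C\ge1$ and every set $\Lambda_0$ of links,*

$$\Pr(\Lambda_0\subseteq\Lambda\mid U)\le\prod_{(v,w,d)\in\Lambda_0}\frac{C^d}{n}. \tag{6}$$

*Fill the $u$ interior slots with the nodes of $U$ in uniformly random order. Then the resulting arc set $\Gamma$ is $(8e^2C/n)$-spread. Hence, if $u\to\infty$, whp some outcome of $\Gamma$ costs $O(Cu/n)$ in a fresh copy.*

*Proof.* Fix a set $A$ of $j\ge1$ arcs. Decide which of its endpoints lie in $U$, in at most $4^j$ ways, and suppose that $v$ of them do. Split $A$ at the nodes outside $U$. For $A\subseteq\Gamma$ to be possible, the pieces must be paths. Let $j_0$ of them have no end outside $U$, and let $j_2$ have both ends outside $U$. Then $v=j+j_0-j_2\le2j$.

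The $v$ nodes lie in $U$ with probability at most $2(u)_v/(n)_v$. Each of the $j_2$ pieces prescribes a link, so by (6) these links are all present with probability at most $C^jn^{-j_2}$. Given $\Lambda$, a piece with an end outside $U$ fits the slots in at most one way, and any other piece in at most $n$ ways. Each placement of the $v$ nodes has probability $1/(u)_v$. Therefore

$$\Pr(A\subseteq\Gamma)\le4^j\cdot2(e/n)^v\,C^jn^{j_0-j_2}\le(8e^2C/n)^j.$$

Finally, $|\Gamma|\le2u$, so [3] applies. □

When applying Lemma 1, we give each vehicle its own copy of its depot. Merging the copies multiplies the spread parameter by at most $m$.

## 3 Ranked assignments

Put $\xi_{ij}=nc_{ij}$ and $H_\theta(M)=nc(M)+\theta(n-|M|)$. Let $Z^*_\theta(\beta)$ be the sum of $e^{-\beta H_\theta(M)}$ over all matchings. Let $Z_\theta(\beta)$ be the same sum over the matchings whose entries have $\xi_{ij}\le2\theta$, and $Z(\beta)$ the sum over the perfect matchings. Then

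$$0\le\log Z_\theta^*-\log Z_\theta\le\sum_{\xi_{ij}>2\theta}w(\xi_{ij}), \tag{7}$$

and the last sum is at most $n(e^{-\beta\theta}/\beta+o(1))$, both in mean and whp.

**Lemma 2.** *Equation (4) has a unique solution. Moreover, $n^{-1}\log Z_\theta(\beta)\to\varphi_\theta(\beta)$ in mean and in probability, and $\varphi_\theta$ is convex and continuously differentiable.*

*Proof.* Evaluate (4) on the Poisson branching tree up to depth $k$, with boundary values in $[0,1]$. As $k\to\infty$, the largest and smallest possible root values converge monotonically to $X^+\ge X^-$. Each is given by (4) in terms of the other. By the Mecke formula,

$$1-\mathbb EX^\pm=\int_0^{2\theta}\mathbb E\,\frac{zw(\xi)X^\pm\tilde X^\mp}{1+zw(\xi)X^\pm\tilde X^\mp}\,d\xi,$$

where the tilde denotes an independent copy. The right side is the same for both signs, so $X^+=X^-$ almost surely. This gives existence and uniqueness. The finite-depth bounds are continuous in $\beta$, so $X$ is continuous in $\beta$ in probability.

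Let $G$ be the bipartite graph of the entries with $\xi_{ij}\le 2\theta$. Give a matching probability proportional to $\prod zw(\xi_{ij})$. The probability $X_G(v)$ that $v$ is unmatched satisfies

$$X_G(v)=\Big(1+z\sum_uw(\xi_{vu})X_{G-v}(u)\Big)^{-1}.$$

Neighborhoods of fixed depth in $G$ converge in total variation to those in the tree. Hence the expected fraction of matched rows tends to $1-\mathbb EX_z$. This fraction is $z\,\partial_z$ of the expected log partition function, divided by $n$, and it is $O(z)$. Integrating over $z$ gives $n^{-1}\mathbb E\log Z_\theta\to\varphi_\theta$.

In the same way, at $z=1$, the mean energy $-n^{-1}\partial_\beta\mathbb E\log Z_\theta\le 2\theta$ tends to $\mathbb E[X(\theta+\sum_i\xi_iw(\xi_i)X_i)]$, where $X$ is the root value. This is continuous in $\beta$, so $\varphi_\theta$ is continuously differentiable. It is convex as a limit of convex functions.

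Resampling one entry changes $\log Z_\theta$ with probability $O(1/n)$, and then by $O(1)$. The Efron–Stein inequality gives variance $O(n)$. □

**Lemma 3.** *The limit $\varphi$ exists and is finite and convex. It satisfies $\varphi(\beta)\ge-\beta\zeta$, and for $T=1/\beta>1$,*

$$\varphi(\beta)\ge\log T-1-\beta(\log T+\zeta-1). \tag{8}$$

*Proof.* Since $Z^*_\theta$ decreases in $\theta$, (7) gives $\varphi_{\theta'}\le\varphi_\theta+e^{-\beta\theta}/\beta$ for $\theta'>\theta$. So the limit exists. Since $Z^*_\theta\ge Z$, it is at least $\liminf n^{-1}\mathbb E\log Z$. The optimal assignment alone gives the bound $-\beta\zeta$.

For (8), process the rows in order while more than $\beta n$ columns are free. Row $i$ takes a free column $j$ with probability $e^{-\beta\xi_{ij}}/Y_i$, where $Y_i$ is the normalizing sum. Match the remaining rows optimally. By Jensen's inequality,

$$\mathbb E\log Z\ge\sum_i\mathbb E\log Y_i-\beta n(\zeta+o(1)).$$

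When $xn$ columns are free, $Y_i$ converges in law to $Y=\sum_k e^{-\beta\xi_k}$, summed over a Poisson process of rate $x$ on $[0,\infty)$. The negative part of $\log Y_i$ is uniformly integrable, being at most $\beta$ times the smallest free entry.

Factoring out the first point gives $\mathbb E\log Y=\mathbb E\log(1+Y)-\beta/x$. The Mecke formula gives $\mathbb E[1/(Y+W)]=\beta/x$ for an independent uniform $W\in[0,1]$. Thus $\mathbb E\log(1+Y)\ge\log(x/\beta)$ by Jensen's inequality. Integrating $\log(x/\beta)-\beta/x$ over $[\beta,1]$ gives (8). □

**Proposition 1.** *The function $f$ is continuous and nondecreasing on $[0,\infty)$, has $f(0)=\zeta$, and satisfies (1). For all $a\ge0$ and $\varepsilon>0$:*

*(a) whp at least $e^{an}$ perfect matchings cost at most $f(a)+\varepsilon$;*

*(b) for some $\varepsilon'>0$, whp at most $e^{(a-\varepsilon')n}$ matchings have defect at most $\varepsilon'n$ and cost at most $f(a)-\varepsilon$.*

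*Consequently, the cost $A_n(k)$ of the $k$-th cheapest assignment tends to $f(a)$ in probability whenever $n^{-1}\log k\to a$.*

*Proof.* For $T\le1$, Lemma 3 bounds $T(a-\varphi)$ by $a+\zeta$. For $T=e^{a+y}>1$, it gives

$$T(a-\varphi)\le e^ae^y(1-y)+a+y+\zeta-1\le e^a+a+2.$$

Here we used $e^y(1-y)\le1$ for all $y$, and $e^y(1-y)\le1-y^2/2$ for $y\ge0$. So $f$ is a finite supremum of increasing linear functions, and is continuous and nondecreasing.

*Part (b).* Choose $\beta$ with $(a-\varphi(\beta))/\beta>f(a)-\varepsilon/2$. The number in question is at most $Z_\theta^*\exp(\beta n(f(a)-\varepsilon+\theta\varepsilon'))$. Take $\theta$ large and then $\varepsilon'$ small, and apply (7) and Lemma 2.

*Part (a).* Put $b=f(a)+\varepsilon/3$. The convex function $\varphi(\beta)+\beta b$ is at least $a+\beta\varepsilon/3$, and by (8) it tends to infinity as $\beta\to0$. Its minimum is therefore attained, and exceeds $a+2\varepsilon_1$ for some $\varepsilon_1>0$.

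Convex functions converge locally uniformly. So for all large $\theta$, the function $\varphi_\theta(\beta)+\beta b$ also has a minimum above $a+2\varepsilon_1$. At the minimizer, $\varphi_\theta'=-b$. By the exponential Chebyshev inequality, the corresponding Gibbs measure whp concentrates on $H_\theta=(b+o(1))n$. Hence, in the main copy, whp at least $e^{(a+\varepsilon_1)n}$ matchings have $H_\theta\le(b+\varepsilon/3)n$. Their defects are at most $k=\lceil\delta n\rceil$, where $\delta=(b+\varepsilon/3)/\theta$.

To complete such a matching, first delete entries until its defect is $k$. Apply Lemma 1 with the matched entries as the pool. An arc stands for the entry in the row of its tail and the column of its head, so a detour is an augmenting path. Link the unmatched rows to the unmatched columns by a uniform bijection, with depth $\lceil\log(n/k)\rceil$. Any $j$ given links occur with probability at most $(e/k)^j$, so (6) holds with $C=e^2$. Thus whp at least half of the matchings can be completed at fresh cost $O(\delta\log(1/\delta))$.

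Each completion changes $O(\delta\log(1/\delta)n)$ entries. By (5), for large $\theta$, whp each perfect matching arises from at most $e^{\varepsilon_1n/2}$ of our matchings. Choosing $\eta$ small and then $\theta$ large proves (a).

The statement on $A_n(k)$ follows from (a), (b) and continuity. In particular, $f(0)=\zeta$.

*Lower bounds in (1).* By (5), the expected number of perfect matchings of cost at most $B$ is at most $B^n$. So (a) forces $f(a)\ge e^a$.

Next, let $p_{ij}$ be the probability of entry $ij$ under the Gibbs measure on perfect matchings at temperature $T=1/\beta$. Given the other entries, $p_{ij}$ has the form $1/(1+e^{\beta(\xi_{ij}-h)})$, and $\xi_{ij}$ has density at most $1/n$. Therefore

$$\mathbb E[-p_{ij}\log p_{ij}]\le\frac Tn\int_0^1\frac{-\log p}{1-p}\,dp=\frac{T\zeta}n.$$

By subadditivity, the expected entropy is at most $nT\zeta$. The entropy equals $\partial_T(T\log Z)$, so the nonnegative variable $n^{-1}T\log Z+A_n(1)$ has mean at most $\zeta T^2/2$. By (a), this variable is whp at least $Ta-f(a)+\zeta-o(1)$. Taking $T=a/\zeta$ gives $f(a)\ge\zeta+a^2/(2\zeta)$. □

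## 4 The optimal cost

**Theorem 1.** *In variants (i) and (ii), under the assumptions of Section 1, the optimal cost converges in probability to $f(a)$. Equivalently, it equals $A_n(t_0!)+o(1)$ in probability.*

The two statements agree by Proposition 1, since $n^{-1}\log t_0!\to a$. We prove the lower bound in Section 4.1 and the upper bound in Sections 4.2–4.4.

### 4.1 Lower bound

The customer arcs of a solution with $t\ge t_0$ tours form $t$ paths, and hence a matching of defect $t$. Condition on the customer costs and fix the paths. The probability that they can be closed into tours with depot arcs of total cost at most $B$ is at most

$$\frac{r^tB^{2t}}{(2t)!}\le\Big(\frac{e^2B^2n}{4t^2}\Big)^t. \tag{9}$$

For fixed $B$ and $t=\Omega(n/L)$, this is $n^{-(1-o(1))t}$.

Take $B=f(a)-\varepsilon$, and take $\varepsilon'$ from Proposition 1(b). For $t\le\varepsilon'n$, whp at most $e^{(a-\varepsilon')n}$ path systems cost at most $B$. If $a=0$, there are none. If $a>0$, each can be closed with probability at most $e^{-(a-o(1))n}$.

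For $t>\varepsilon'n$, whp there are $e^{O(n)}$ such systems by (5), and (9) is $e^{-\Omega(nL)}$. A union bound shows that whp no solution costs at most $B$. □

The same estimate limits the $\delta$-compact formulation of [12], which keeps all depot arcs and the $\delta$ cheapest arcs from each customer to other customers.

**Corollary 1.** *Let $\delta$ be fixed with $\delta<e^a$, and let $0<b<(1-a^{-1}\log\delta)/2$. Then whp every solution of the $\delta$-compact formulation costs more than $n^b$.*

*Proof.* There are at most $\binom nt\delta^n=n^{o(t)}\delta^n$ systems of $t\ge t_0$ paths. With $B=n^b$, the bound (9) is $n^{-(1-2b-o(1))t}$. Sum over $t$. □

### 4.2 Cutting a single tour

**Lemma 4.** *Fix $t$ vehicles and $\varepsilon>0$. In each case below, whp there is a solution of the stated kind that uses exactly these vehicles, costs at most $\zeta+\varepsilon$, and has $\lfloor n/t\rfloor$ or $\lceil n/t\rceil$ customers per route:*

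*(a) if $t=o(n/L)$, a solution with depot fixing;*

*(b) if $t=\Theta(n/L)$, an unfixed solution.*

*Proof.* Put $d=\lceil L\rceil$ in (a) and $d=\lceil\log L\rceil$ in (b), so that $u=2td=o(n)$. For each fixed $u$-set $U\subseteq V$, whp $V\setminus U$ has a Hamiltonian cycle of main cost at most $\zeta+\varepsilon/2$ [5, 1, 11]. By Markov's inequality, whp this holds for at least half of all $U$. Choose $U$ uniformly among these, and cut the cycle into $t$ nearly equal paths.

Join the vehicles to the starts of the paths, and the ends to the vehicles, by links of depth $d$. In (a), give each path to one vehicle in a fixed way. Then (6) holds with $C=e$. In (b), use two independent uniform bijections. Then (6) holds with a constant $C$, since $e/t=O(L/n)$. By Lemma 1, the detours can be chosen at cost $o(1)$. □

Part (a) with $t=t_0$ proves Theorem 1 for $a=0$.

### 4.3 From many path systems to many pairings

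Now let $tL/n\to a>0$, and fix $\eta>0$. Put

$$s=\lceil L^{1/2}\rceil,\quad g=\lceil L^{3/4}\rceil,\quad K=\Big\lceil\frac{(1+\eta)n}{st}\Big\rceil,\quad N=Kt,\quad\lambda=nL^{-1/8}.$$

A *segment* is a directed path with at most $s$ nodes, possibly only one. Let $W$ be a digraph on the customers with out-degrees at most $6L$ and no cycle of length at most $g$, even when directions are ignored. Let $F$ be a family of $t^t$ systems of $N$ node-disjoint segments in $W$. Suppose that all of them have the same set $S$ of starts and the same set $E$ of ends.

Each system defines a bijection $\sigma:S\to E$. Suppose that $\sigma(S_0)=\sigma'(S_0)$ for a set $S_0$ with $|S_0|\le g/(2s)$. The segments starting in $S_0$ then form two flows with the same sources and sinks. Their difference is a circulation on at most $g$ arcs, so it is zero and the segments coincide. We may therefore identify systems with their bijections, and

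$$\text{every nontrivial cycle of }\sigma^{-1}\sigma'\text{ is longer than }g/(2s). \tag{10}$$

We will chain the segments at random into $t$ routes, and show that the members of $F$ produce many different pairings of vehicles with route ends. The argument resembles the random binning of Slepian and Wolf [10]. It starts with a tail version of Han's entropy inequality.

**Lemma 5.** *Let $F$ be a set of $N$-tuples in which each coordinate takes at most $q$ values. Choose $\sigma\in F$ and a set of $k$ coordinates uniformly and independently. With probability at least $1-\exp(-\lambda^2/(2N(\log q+2)^2))$, at most $|F|^{1-k/N}e^\lambda$ members of $F$ agree with $\sigma$ on these coordinates.*

*Proof.* Assume $k<N$, and reveal the coordinates in random order. Let $H_i$ be the logarithm of the number of members that agree with $\sigma$ after $i$ steps. Put $\Delta_i=H_i-H_{i+1}\ge0$ and $Y_i=H_i/(N-i)$.

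Given the past, $\mathbb E\Delta_i\ge Y_i$ by subadditivity of entropy. Also $\Pr(\Delta_i>\log q+y)\le e^{-y}$, so $\mathbb E\Delta_i^2\le(\log q+2)^2$. Telescoping the $Y_i$ gives

$$H_k-\Big(1-\frac kN\Big)H_0=\sum_{i<k}\frac{N-k}{N-i-1}\,(Y_i-\Delta_i),$$

with coefficients in $[0,1]$. We have $e^{-y}\le1-y+y^2/2$ for $y\ge0$. So each term has conditional moment generating function at most $\exp(\mu^2(\log q+2)^2/2)$ for $\mu\ge0$. The Chernoff bound completes the proof. □

Choose $\sigma\in F$ and a bijection $p:[t]\times[K]\to S$ uniformly and independently. Vehicle $i$ is to traverse the segments starting at $p(i,1),\dots,p(i,K)$, which we call *line* $i$. The *wiring* $\rho$ records:

- the columns $S_j=p([t],j)$ and their images $E_j=\sigma(S_j)$;
- the $t$ connections $i\to p(i,1)$;
- the $N-t$ connections $\sigma(p(i,j))\to p(i,j+1)$ for $j<K$.

Let $F_\rho=\{\sigma'\in F:\sigma'(S_j)=E_j\text{ for all }j\}$. Any $\sigma'\in F_\rho$ combines with these connections into $t$ routes. It thereby defines an *exit map* $[t]\to E_K$, which sends each vehicle to the last node of its route. Let $\Psi_\rho$ be the set of exit maps obtained in this way.

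The pair $(\sigma,p)$ can be recovered from $(\rho,\sigma)$, and every $\sigma\in F_\rho$ occurs. So, given $\rho$, the system $\sigma$ is uniform on $F_\rho$.

**Lemma 6.** *With probability $1-o(1)$, uniformly in $W$ and $F$, we have $|\Psi_\rho|\ge t!\,e^{-3\lambda}$.*

*Proof.* Given $p$, the images of the columns divide $F$ into at most $K^N=e^{o(\lambda)}$ classes. So whp $|F_\rho|\ge t^te^{-\lambda}$. It suffices to show that whp at most $e^{2\lambda}$ members of $F_\rho$ have the same exit map as $\sigma$. Indeed, for most $\rho$, half of $F_\rho$ then lies in fibers of at most this size, and $|\Psi_\rho|\ge t^te^{-3\lambda}/2$.

For $I\subseteq[t]$, let $\Phi_I$ count the $\sigma'\in F_\rho$ that have the same exit map as $\sigma$ and agree with $\sigma$ on an entire line $i$ exactly when $i\in I$. Put $J=[t]\setminus I$ and $h=|J|$. For $h=0$ we have $\Phi_I=1$, so assume $h\ge1$.

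Let $G_I$ be the event that at most $t^he^\lambda$ members of $F$ agree with $\sigma$ on the lines in $I$. By Lemma 5 with $q=(6L+1)^s$,

$$\Pr(G_I\text{ fails})\le\exp\Big(-\Omega\Big(\frac{n}{L^{3/4}\log^2L}\Big)\Big)=o(2^{-t}).$$

Hence whp all $G_I$ hold.

Condition on $\sigma$, on the lines in $I$, and on the sets $S_j$. This determines $G_I$ and $F_\rho$. Fix $\sigma'\in F_\rho$ that agrees with $\sigma$ on these lines. The maps $p_j=p(\cdot,j)$, restricted to $J$, are independent uniform bijections onto the unused parts of the columns. Hence

$$g_j=p_j^{-1}\sigma^{-1}\sigma'p_j\qquad(j=1,\dots,K)$$

are independent permutations of $J$, each uniform in its conjugacy class. Under $\sigma'$, a vehicle that enters column $j$ on line $i$ leaves it on line $g_j(i)$. So $\sigma'$ is counted by $\Phi_I$ only if $g_K\cdots g_1$ is the identity and every $i\in J$ is moved by some $g_j$.

Specify for each $i$ the last index $j(i)$ that moves it. There are at most $K^h$ choices. If $j(i)=j$, then $g_j$ must map $g_{j-1}\cdots g_1(i)$ to $i$, and these two points differ. Given $g_1,\dots,g_{j-1}$, this prescribes $h_j=\#\{i:j(i)=j\}$ non-loop arcs of $g_j$.

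Suppose these arcs form $P$ paths and $Q$ cycles. By (10), they can occur only if $Q\le2sh_j/g$. On each path or cycle, one value of $p_j$ determines the others. The conditional probability is therefore at most

$$\frac{h^{P+Q}}{(h)_{h_j+P}}\le\big(e^2h^{2s/g-1}\big)^{h_j}.$$

Multiplying over $j$, and summing over the choices of $j(\cdot)$ and $\sigma'$, gives

$$\mathbb E[\Phi_I\mathbf 1_{G_I}]\le e^\lambda\,(t/h)^h\,(Ke^2)^h\,h^{2sh/g}=e^{\lambda+o(\lambda)}.$$

Here we used $(t/h)^h\le e^t$, $t\log K=o(\lambda)$, and $(s/g)\,t\log t=O(nL^{-1/4})$. Summing over the $2^t$ sets $I$ and applying Markov's inequality proves the claim. □

### 4.4 Closing the tours

**Proposition 2.** *Let $tL/n\to a>0$, and fix $t$ vehicles and $\varepsilon>0$. Whp there is a solution that uses exactly these vehicles, costs at most $f(a)+\varepsilon$, and has between $\Omega(\sqrt L)$ and $(1+\varepsilon)n/t$ customers per tour.*

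*Proof.* Keep the parameters of Section 4.3, with $\eta$ small. Put

$$\alpha=L^{-1/20},\quad d_1=\lceil\log L\rceil,\quad d_2=\lceil\alpha L\rceil,\quad d_3=\lceil\eta L\rceil,$$

$$u=Nd_1+(t-\lceil\alpha t\rceil)d_2+\lceil\alpha t\rceil d_3=o(n).$$

*Segments.* Take the customer arcs of main cost at most $L/n$. Delete those on cycles of length at most $g$, ignoring directions, and call the result $W$. Whp all out-degrees are at most $6L$. The expected number of deleted arcs is at most $\sum_{k\le g}k(2L)^k=n^{o(1)}$, so whp there are at most $\sqrt n$ of them.

Put $B=f(a+\eta)+\eta$. By Proposition 1(a) and Markov's inequality, whp at least half of the $u$-sets $U\subseteq V$ have the following property: at least $e^{(a+\eta)(n-u)}$ permutations of $V\setminus U$ have main cost at most $B$. Choose $U$ uniformly among these sets.

Each such permutation has $O(n/L)$ arcs outside $W$. Removing them leaves $O(n/g)$ paths and cycles. These can be cut into $n/s+O(n/g)\le N$ segments, and hence into exactly $N$.

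Since $N=o(n)$, (5) shows that whp each system of segments arises from $e^{o(n)}$ of the permutations. There are $e^{o(n)}$ choices for the sets of starts and ends. As $t^t=e^{(a+o(1))n}$, we obtain a family $F$ as in Section 4.3. All its members cover $V\setminus U$ at main cost at most $B$.

*Forward links.* Draw the wiring $\rho$, conditioned on the conclusion of Lemma 6. Turn its $N$ connections into links of depth $d_1$.

Before this conditioning, and given $\sigma$, any $j$ prescribed connections must chain segments into paths. A path beginning at a vehicle has at most one placement in the array $p$. Each of the other $j_0$ paths has at most $N$. The connections therefore occur with probability at most $N^{j_0}/(N)_{j+j_0}\le(e^2/N)^j$. The conditioning at most doubles this. Since $n/N\le L$, these links satisfy (6) with $C=2e^3$.

*Return links.* We extract a spread subfamily in the standard way [2]. For a partial bijection $X$, let $\Psi_\rho[X]$ be the set of exit maps that extend $X$. Put $\kappa=t^{1-\alpha}$, and take $X$ maximal subject to

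$$|\Psi_\rho[X]|\ge\kappa^{-|X|}|\Psi_\rho|.$$

The left side is at most $(t-|X|)!\le t!\,(e/t)^{|X|}$. Lemma 6 then gives $|X|(\alpha\log t-1)\le3\lambda$, so

$$|X|=O(tL^{-3/40})=o(\alpha t).$$

Fix a set of $\lceil\alpha t\rceil$ vehicles that contains the domain of $X$. Draw $\psi\in\Psi_\rho[X]$ uniformly, and link $\psi(i)$ to vehicle $i$ for every $i$. Use depth $d_3$ for the vehicles in the fixed set, and depth $d_2$ for the others.

By the maximality of $X$, given $\rho$, any $j$ prescribed links of depth $d_2$ occur with probability at most $\kappa^{-j}$. For large $n$ we have $\kappa^{-1}\le e^{2d_2}/n$. Links of depth $d_3$ need no randomness, because $1\le(e^{1/\eta})^{d_3}/n$. Thus all links together satisfy (6) with a constant $C=C(\eta)$.

*The solution.* By Lemma 1, whp some outcome of the detours has fresh cost $O(u/n)=o(1)$. For this outcome, take $\sigma'\in F_\rho$ with exit map $\psi$. Its segments and the detours visit every customer once, and they return every vehicle to its own depot.

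The total cost is at most $B/(1-\eta)+o(1)$. Each tour has at least $K$ customers, and at most

$$K(s+d_1)+d_3=(1+\eta+\eta a+o(1))\,n/t.$$

Since $f$ is continuous, a small enough $\eta$ proves the proposition. □

To finish Theorem 1, take $t=r$ in variant (i). In variant (ii), take $t=\lceil(1+\varepsilon)n/\ell^{\max}\rceil$. For small $\varepsilon$, the spare capacity gives $t\le rm$. Proposition 2 then yields a feasible solution of cost at most $f((1+\varepsilon)a)+\varepsilon$. Let $\varepsilon\to0$. □

## 5 Branch-and-cut

A *branching tree* is a binary tree in which each internal node fixes one arc variable to $0$ or $1$. The *bound* at a node is the minimum cost over the points of $R$ that respect its fixings, or $\infty$ if there are none.

**Theorem 2.** *Consider variant (i) or (ii) under the assumptions of Section 1, with $a>0$ and $m=1$. For every $\varepsilon>0$, whp the root bound is at most $\zeta+\varepsilon$. Moreover, whp every branching tree whose leaves all have bounds above $\zeta+\varepsilon$ has at least $2^{\lfloor n^{1/7}\rfloor}$ leaves.*

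Since $f(a)>\zeta$, the second statement applies to every tree that proves optimality. We first describe which depot fixing constraints an unfixed solution can violate.

**Lemma 7.** *Let $x$ be an unfixed solution without single-customer routes. Consider a constraint (2) or (3), or the reversal of (3), with customer set $S$. Its left side exceeds its right side by at most $2-|S|+x(S,S)\le1$. If it is violated, then $S$ is the customer set of a route of $x$.*

*Proof.* We have $x(S,S)\le|S|-1$, with equality only if $x$ traverses $S$ as one subpath. In (2), the depot terms contribute at most $2$. A violation therefore requires one subpath with both ends adjacent to depots.

The left side of (3) is at most $x(S,S)+x(i_1,S\cup I)+x(D\setminus I,i_k)\le x(S,S)+2$. In a violation, $S$ is one subpath, it is entered from a depot at $i_k$, and all its arcs have positive coefficients. By induction, it must be $i_k,i_{k-1},\dots,i_1$. The arc leaving $i_1$ must then go to $I$. The reversal is symmetric. □

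*Proof of Theorem 2.* Put $h=\lfloor n^{1/7}\rfloor$ and $\ell_0=\max\{\ell^{\min},3\}$. Set aside a set $V_0$ of $h$ depots and $h\ell_0$ customers. Let $t=r-h$ in variant (i) and $t=t_0$ in variant (ii), and fix $t$ of the other depots.

*Two solutions.* On the nodes outside $V_0$, Lemma 4(b) gives an unfixed solution $x$ of cost at most $\zeta+\varepsilon/2$. It has $t$ routes, each with $\Theta(L)$ customers.

Let $y$ be the cheapest solution, in another fresh copy, that has depot fixing and the same depots and route sizes. Apply Lemma 1 with all remaining customers as $U$, one link from each vehicle to itself, and $C=e^{2a}$. It shows that whp $y$ costs $O(1)$.

The law of $y$, given $x$, is invariant under permuting the customers. So the expected number of its arcs that join two customers of one $x$-route is $O(L)$. Whp there are at most $n^{1/6}$.

*Light arcs.* Call an arc *heavy* if it costs more than $n^{-1/6}$. Both $x$ and $y$ have $O(n^{1/6})$ heavy arcs. Call an arc *light* if it costs at most $n^{-1/5}$ in one further fresh copy. Light arcs have actual cost $O(n^{-1/5})$, so they are not heavy.

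In each of $x$ and $y$, call the starting depot and the middle customer of every route an *exchange node*. Write $w^-$ and $w^+$ for the predecessor and successor of such a node $w$. The triples $\{w^-,w,w^+\}$ are disjoint. By the Chernoff bound and a union bound, whp both solutions have the following property.

(∗) For all nodes $p,q,v$, with $p,q$ customers if $v$ is a depot, at least $n^{1/5}/L^2$ exchange nodes $w$ of the same type as $v$ make $(p,w)$, $(w,q)$, $(w^-,v)$ and $(v,w^+)$ all light.

Indeed, apart from $O(1)$ choices of $w$, these are independent events of probability $n^{-4/5}$.

*States.* A *state* consists of a set $Y$ of at most $h$ node-disjoint tours and a set $Z$ of at most $h$ arcs that are not on $Y$. Each tour in $Y$ has $\ell_0$ customers and no heavy arc.

Consider an arc that is not heavy, is not in $Z$, and does not touch $Y$. By (∗), it extends greedily by light arcs to another such tour that avoids $Z$ and the nodes of $Y$. Only $O(h)$ choices are excluded at each step.

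We claim that, for every state, $R$ has a point of cost at most $\zeta+\varepsilon$ that agrees with $Y$ on all arcs touching $Y$ and is zero on $Z$ and on all heavy arcs. To prove this, first add tours until $|Y|=h$. We then repair $y$, and afterwards $x$, so that they use only nodes outside $Y$.

*Repair.* Regard the solution being repaired as a digraph of positions occupied by nodes. Unused depots are isolated positions. Mark every position occupied by a node of $Y$. Also mark one customer end of each arc that is heavy or lies in $Z$. For $y$, in addition, mark one end of each arc that joins two customers of one $x$-route. There are $O(n^{1/6})$ marks.

The nodes to be placed are those of $V_0$ and the occupants of marked positions, omitting the nodes of $Y$. For each type, their number equals the number of marked positions. Pair them with these positions by type.

Treat the pairs one at a time. Let $v$ be paired with a position whose current neighbors are $p$ and $q$. (An isolated position simply receives $v$.) Choose $w$ from (∗), move $w$ to that position, and put $v$ in the old position of $w$. We require that:

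- $w$ has not been chosen before, and its position is neither marked nor next to a marked one;
- no new arc lies in $Z$;
- when repairing $y$, no new arc joins two customers of one $x$-route;
- when repairing $x$, no moved customer shares a route with one of its neighbors in the repaired $y$.

These conditions exclude $O(n^{1/6})$ choices, so a suitable $w$ exists.

Add $Y$ to both repaired solutions, and call the results $\tilde x$ and $\tilde y$. They avoid $Z$ and all heavy arcs. The repairs cost $O(n^{1/6-1/5})$, and $Y$ costs $O(hn^{-1/6})$. Both amounts are $o(1)$. The solution $\tilde y$ is feasible and has no single-customer tours, so it satisfies all three families of constraints. Moreover, $\tilde y(S,S)=0$ whenever $S$ is the customer set of a route of $\tilde x$ outside $Y$.

*Mixing.* Let $k=\Theta(L)$ be the smallest size of such a route, and put $\mu=1/(k-1)$. Consider the point $(1-\mu)\tilde x+\mu\tilde y$.

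Suppose $\tilde x$ violates a constraint. By Lemma 7, its set $S$ is the customer set of a route. This route is not in $Y$, since $\tilde x$ and $\tilde y$ agree on all arcs touching $Y$. By Lemma 7 again, the mixture exceeds the right side by at most

$$(1-\mu)+\mu(2-|S|)\le0.$$

So the mixture lies in $R$. It costs at most $\zeta+\varepsilon/2+o(1)$, which proves the claim. The empty state gives the root bound.

*Counting leaves.* We use an adversary argument in the style of Pudlák and Impagliazzo [7]. Descend the tree, starting from the empty state. At each node, treat the branching arc as follows.

- If it touches $Y$, follow the value that $Y$ gives it.
- Otherwise, if it is heavy or lies in $Z$, follow the value $0$.
- In all other cases the choice is *free*. On the branch $0$, add the arc to $Z$. On the branch $1$, add a tour through it to $Y$.

Until more than $h$ free choices have been made, the claim provides a point that respects all fixings and costs at most $\zeta+\varepsilon$. So no leaf is reached during the first $h$ free choices. The $2^h$ ways of making them lead into disjoint subtrees. □

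## 6 Conclusion

In the two random models studied here, depot fixing moves the optimal cost from that of the best assignment to that of the assignment of rank $t_0!$. The difference vanishes for $t_0=o(n/\log n)$ and is a positive constant when $t_0\sim an/\log n$ with $a>0$. In the latter range, with one vehicle per depot, the optimum exceeds the bound from $R$ by a factor of at least $f(a)/\zeta-o(1)$, which grows exponentially in $a$.

These results are asymptotic and do not predict running times on the instances of [12]. Theorem 2 also does not cover other cuts that rely on depot fixing, or branching on anything other than single arcs.

Our upper bound is an existence proof. We do not know whether a polynomial-time algorithm can reach the cost $f(a)+o(1)$ for $a>0$, or whether a polynomial-size relaxation can certify it.
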